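# Graph Learning under Arbitrary Low-Rank Confounding from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse dependence graph is hard to infer when its nodes are also driven by hidden factors. Existing guarantees require the factors to be spread over the nodes and the precision matrix to be well conditioned. We show that both requirements can be dropped at the cost of a number of edges that does not grow with the dimension. Consider a Gaussian graphical model with $p$ nodes, degree $d$ and edge strength $\kappa$, and let an adversary who sees the data add any matrix of rank $r$. We prove that (i) $\mathcal O(\kappa^{-2}(r+d\log(p/\kappa)))$ samples determine all but $\mathcal O(rd^2)$ edges; (ii) the same sample size tolerates multiplicative drift and, with logarithmically many further errors, arbitrary elliptical radii; (iii) the error count $rd^2$ is optimal, and so is the sample size when $d$ is bounded and $\kappa\ge1/p$; (iv) exact recovery needs $\Omega(\sqrt p)$ samples, even for one incoherent Gaussian factor; and (v) if the sparse part is well conditioned, a convex program makes $\mathcal O(r)$ errors from $\mathcal O(r\log p)$ samples, for fixed $d$ and $\kappa$.

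## I. Introduction

Partial-correlation graphs describe direct interactions among stocks, genes or brain regions. Their appeal in high dimensions is that a sparse graph can be learned from a number of samples logarithmic in the number of nodes [2]–[4]. Misra, Vuffray and Lokhov [5] proved that $\mathcal O(\kappa^{-2}d\log p)$ samples suffice with no eigenvalue condition. Kelner *et al.* [6] gave fast algorithms for important ill-conditioned families, and $\Omega(\kappa^{-2}\log p)$ samples are necessary [7].

Real data also contain common effects, such as market movements or global brain signals, which make the precision matrix dense. Peng and Shen [1] use a low-rank-plus-diagonal precision matrix, with elliptical observations and multiplicative drift, to learn graphs from windows with fewer samples than nodes. Their statistical guarantees are local, assume transversality and bounded spectra, and need more than $p$ samples per window. Moreover, their model can express a graph of degree $d$ on at most $r(d+1)$ non-isolated nodes: the supports of $r$ spanning rows of the low-rank part cover all its nonzero columns. A general sparse graph requires replacing the diagonal part by a sparse one.

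*Closest works and positioning.* The resulting sparse-plus-low-rank model is the latent-variable graphical model of Chandrasekaran, Parrilo and Willsky [8]. They recover the graph exactly under incoherence and Fisher-information conditions, from a sample size at least linear in $p$. Ren and Zhou [9] and Ren *et al.* [10] reach logarithmic sample sizes when the spectrum is bounded and the low-rank part is entrywise negligible. Fan, Liu and Wang [11] treat elliptical data with pervasive factors. Peng and Shen [12] study exact recovery and minimax limits in a robust version of the model. For sparse regression, Kelner *et al.* [13] allow arbitrarily strong factors when the remaining covariance is well conditioned after rescaling.

To our knowledge, no earlier result recovers the graph with neither part restricted (Table I).

**Table I.** Comparison for fixed degree, edge strength and spectral bounds.

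| Work | Samples | Spectral bounds | Low-rank part | Wrong edges |
|---|---|---|---|---|
| [5] | $\log p$ | none | absent | $0$ |
| [8] | at least $p$ | needed | incoherent | $0$ |
| [9], [10] | $\log p$ | needed | entrywise negligible | $0$ |
| Theorem 2 | $r+\log p$ | none | adversarial | $\mathcal O(r)$ |
| Theorem 4 (convex) | $r\log p$ | sparse part only | adversarial | $\mathcal O(r)$ |

*Contributions.*

- *Model.* We measure confounding by the rank of its effect on the data matrix. This covers hidden variables, conditioning on aggregates, outlying samples and corrupted nodes.
- *Recovery.* We prove that any two plausible explanations of the data have nearly the same graph. This gives recovery with no incoherence or eigenvalue condition.
- *Limits.* We bound from below the number of errors and the sample size. Each adversarial factor costs order $\kappa^{-2}$ samples.
- *Computation.* For a well-conditioned sparse part, one semidefinite program removes the confounding from most nodes.

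Sections II and III give the background and the model. Section IV defines the estimators, Section V states the results, and Section VI concludes. The main proofs are in the appendices.

*Notation.* We write $\sigma_l(\cdot)$ for the $l$-th largest singular value and $\mathbf P(\mathbf Y)$ for the orthogonal projector onto the column space of $\mathbf Y$. The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are Frobenius, spectral, nuclear and entrywise. The matrix $\mathbf Y_I$ consists of the columns indexed by $I$, and $\mathbf 1_A$ is the diagonal indicator matrix of $A$. The letters $c,C$ denote positive absolute constants.

## II. Preliminaries

### A. Sparse Precision Matrices and Residuals

For $\Theta\succ0$, let $\mathcal G(\Theta)$ be the set of pairs $\{i,j\}$, $i\ne j$, with $\Theta_{ij}\neq0$. For $1\le d<p$ and $0<\kappa<1$, the class $\mathcal P(d,\kappa)$ consists of those $\Theta$ for which $\mathcal G(\Theta)$ has maximum degree at most $d$ and
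$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{on every edge.}$$
Put $\Sigma=\Theta^{-1}$ and $\theta_i=\Theta_{\cdot i}/\sqrt{\Theta_{ii}}$. Given $\mathbf Z\in\mathbb R^{n\times p}$, the *residual* of node $i$ is $\mathbf e_i=\mathbf Z\theta_i$, and $\mathbf E=[\mathbf e_1,\dots,\mathbf e_p]$. If the rows of $\mathbf Z$ are i.i.d. $\mathcal N(0,\Sigma)$, then $\mathbf e_i$ is standard Gaussian and independent of the columns of $\mathbf Z$ other than the $i$-th.

### B. Classical Tools

**(F1)** [16] A 1-Lipschitz function of a Gaussian vector with covariance $\preceq\sigma^2\mathbf I$ exceeds its mean by $\sigma\sqrt{2u}$ with probability at most $e^{-u}$. A standard Gaussian $n\times k$ matrix $\mathbf G$ has $\mathbb E\|\mathbf G\|_{\rm op}\le\sqrt n+\sqrt k$ and $\mathbb E\|\mathbf G\|_F\ge\sqrt{nk}-1$.

**(F2)** [17] The truncated singular value decomposition is a best approximation of given rank in both the Frobenius and the nuclear norm.

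**(F3)** [18] Any $s$ real polynomials of degree at most $g$ in $N$ variables realize at most $(Cgs)^N$ sign vectors in $\{-,0,+\}^s$.

**(F4)** [17, Sec. 4.3] If $a_1\ge a_1'\ge a_2\ge\dots\ge a_s\ge a_s'$, there is a real vector $\mathbf v$ such that $\operatorname{diag}(a')+\mathbf v\mathbf v^\top$ has eigenvalues $a_1,\dots,a_s$.

**(F5)** [19] For $n\ge m$, the ordered singular values of a standard Gaussian $n\times m$ matrix have density proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{n-m}e^{-\sigma_i^2/2}$.

## III. Problem Formulation

### A. Data Model

**Assumption 1.** Let $\Theta\in\mathcal P(d,\kappa)$ and $r\ge1$. The rows of $\mathbf Z\in\mathbb R^{n\times p}$ are independent, with laws $\mathcal N(0,\Theta_t^{-1})$ satisfying
$$\|\log(\Theta^{-1/2}\Theta_t\Theta^{-1/2})\|_{\rm op}\le\delta,\qquad t=1,\dots,n.$$
We observe
$$\mathbf X=\mathbf D\mathbf Z+\mathbf W,\qquad\operatorname{rank}\mathbf W\le r.\tag{1}$$
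In the *Gaussian case*, $\mathbf D=\mathbf I$. In the *elliptical case*, $\mathbf D$ is an unknown positive diagonal matrix. Both $\mathbf D$ and $\mathbf W$ may depend arbitrarily on $\mathbf Z$ and on further randomness.

The target is $\mathcal G(\Theta)$, and $d,\kappa,r$ are known. The *errors* of an estimate $\widehat{\mathcal G}$ are the pairs in $\widehat{\mathcal G}\,\triangle\,\mathcal G(\Theta)$. The drift condition holds whenever each $\Theta_t$ is within affine-invariant distance $\delta$ of $\Theta$, the distance used in [1].

### B. Special Cases

Model (1) allows $r$ additive hidden factors with any law and strength. It also allows $r$ replaced samples or $r$ replaced nodes. Finally, it contains low-rank changes of the precision matrix of either sign, including those of [1] and [8].

**Proposition 1.** Let $\mathbf L_1,\dots,\mathbf L_n$ be symmetric matrices with ranges in a common $r$-dimensional subspace $\mathcal U$, and suppose $\Theta+\mathbf L_t\succ0$. Independent centered elliptical samples with scatter matrices $(\Theta+\mathbf L_t)^{-1}$ and positive radii can be written in the form (1) with $\delta=0$. If they are Gaussian, then $\mathbf D=\mathbf I$.

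*Proof.* Put $\mathbf T_t=(\mathbf I+\Sigma^{1/2}\mathbf L_t\Sigma^{1/2})^{-1/2}$. Sample $t$ has the representation $D_{tt}\Sigma^{1/2}\mathbf T_t\mathbf g_t$, where $\mathbf g_t$ is standard Gaussian and $D_{tt}$ is the radius divided by $\|\mathbf g_t\|$. Take $\mathbf z_t=\Sigma^{1/2}\mathbf g_t$. The remainder $D_{tt}\Sigma^{1/2}(\mathbf T_t-\mathbf I)\mathbf g_t$ lies in $\Sigma\,\mathcal U$. ∎

## IV. Graph Estimation under Low-Rank Confounding

### A. Estimation by Regular Explanations

The first estimator looks for a well-behaved data set close to the observed one. This principle comes from robust statistics [14]. Here it needs a notion of good behavior that is informative under unbounded low-rank changes.

Set $k=10^4r$, $\gamma=\kappa/600$ and $m=kq$, where $q$ and a set of weights $\mathcal D$ are chosen as follows.

- In the Gaussian case, $q=1$ and $\mathcal D=\{\mathbf I\}$.
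- In the elliptical case, $q=\lceil C_1\kappa^{-2}k^{-1}\log n\rceil$ for a large absolute constant $C_1$, and $\mathcal D$ is the set of nonnegative diagonal matrices.

**Definition 1.** A pair $(\mathbf Z,\Theta)$ with $\Theta\in\mathcal P(d,\kappa)$ is *regular* if it has the following three properties.

**(R1)** $\|\mathbf e_i\|\le2\sqrt n$ for every $i$.

**(R2)** For every independent set $I$ of $\mathcal G(\Theta)$ with $|I|=k$, and every $A\subseteq[n]$ with $|A|\ge n/2$,
$$\sum_{l>4r}\sigma_l(\mathbf 1_A\mathbf E_I)^2\ge kn/4 .$$

**(R3)** Let $I_1,\dots,I_q$ be disjoint $k$-sets whose union $I$ is independent in $\mathcal G(\Theta)$. Let $\mathbf B_1,\dots,\mathbf B_q\in\mathbb R^{p\times k}$ vanish on the rows in $I$ and have at most $2d$ nonzero entries per column. Then, for all $\Omega\in\mathcal D$,
$$\sum_{b=1}^q\|\mathbf P(\Omega\mathbf Z\mathbf B_b)\,\mathbf E_{I_b}\|_F^2\le\gamma^2mn .$$

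An *explanation* of $\mathbf X$ is a regular pair $(\mathbf Z',\Theta')$ such that $\operatorname{rank}(\mathbf X-\mathbf D'\mathbf Z')\le r$ for some invertible $\mathbf D'\in\mathcal D$. The estimator $\widehat{\mathcal G}$ is the lexicographically first graph $\mathcal G(\Theta')$ of an explanation, or the empty graph if none exists. It is invariant to rescaling the nodes. Its definition is semialgebraic, so it is measurable and computable by quantifier elimination, but this computation is not efficient.

### B. A Convex Estimator

The second estimator applies in the Gaussian case when $K^{-1}\mathbf I\preceq\Theta\preceq K\mathbf I$ for a known $K$. Robust sparse estimation downweights individual samples [15]. We downweight directions in $\mathbb R^n$ instead, and then apply the CLIME estimator of [4].

**Algorithm 1.** Given a failure probability $\eta$, set $M=K\sqrt{d+1}$, $\lambda=\kappa/(5KM)$ and $\epsilon=C_0K\sqrt{\log(p/\eta)/n}$, with $C_0$ a large absolute constant.

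1. Find symmetric $\mathbf P\in\mathbb R^{n\times n}$ and $\Gamma\in\mathbb R^{p\times p}$ such that
$$0\preceq\mathbf P\preceq\mathbf I,\quad\operatorname{tr}\mathbf P\le r,\quad\|\Gamma\|_{\max}\le\epsilon,\quad\mathbf S:=\tfrac1n\mathbf X^\top(\mathbf I-\mathbf P)\mathbf X\preceq K\mathbf I+\Gamma .$$
2. For each $i$, let $\beta^{(i)}$ minimize $\|\beta\|_1$ subject to $\|\mathbf S\beta-\mathbf I_{\cdot i}\|_\infty\le\lambda$. Take $\beta^{(i)}=0$ if either program is infeasible.
3. Return the pairs $i<j$ with $|\beta^{(i)}_j|>\kappa/(2K)$.

The cost is one semidefinite program and $p$ linear programs, all of polynomial size.

## V. Theoretical Analysis

### A. Near-Uniqueness of Explanations

The central result is deterministic.

**Theorem 1 (Stability of the graph).** Let $(\mathbf Z,\Theta)$ and $(\mathbf Z',\Theta')$ be regular, and suppose $\operatorname{rank}(\mathbf Z'-\mathbf D\mathbf Z)\le2r$ for an invertible $\mathbf D\in\mathcal D$. Then some set of at most $18dm$ nodes meets every pair in $\mathcal G(\Theta)\,\triangle\,\mathcal G(\Theta')$.

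The proof is in Appendix A.

*Interpretation.* Suppose many well-separated edges $\{i_a,j_a\}$ belong to the second graph only. Consider the matrix of inner products between the residuals $\mathbf e_{i_a}$ and $\mathbf e'_{j_b}$. Expanding $\mathbf e'_{j_b}$ in the first data set shows that this matrix has many large singular values. Expanding $\mathbf e_{i_a}$ in the second shows that it is small, up to a term of rank $2r$. Both cannot hold. Only residual norms enter the comparison, so the size of the factors and the spectrum of $\Theta$ play no role.

### B. Recovery without Incoherence or Eigenvalue Conditions

**Theorem 2 (Main result).** Let Assumption 1 hold with $\delta\le c\kappa$, let $\eta\in(0,1)$, and suppose
$$n\ge C\kappa^{-2}\Bigl(r+d\log\frac p{\kappa\eta}\Bigr).\tag{2}$$
With probability at least $1-\eta$ over $\mathbf Z$, the following holds for all $\mathbf D$ and $\mathbf W$ simultaneously. Every error of $\widehat{\mathcal G}$ meets a set of at most $18dm$ nodes, and
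$$|\widehat{\mathcal G}\,\triangle\,\mathcal G(\Theta)|\le36d^2m\le\begin{cases}Cd^2r&\text{in the Gaussian case,}\\ Cd^2(r+\kappa^{-2}\log n)&\text{in the elliptical case.}\end{cases}$$

The proof is in Appendix B.

*Interpretation.* The rank enters (2) additively. For $\kappa\ge1/p$, up to $d\log p$ adversarial factors are therefore tolerated at the order of sample size that [5] uses for clean data. If consecutive precision matrices are at affine-invariant distance at most $\delta_0$, the theorem applies to windows of length $n$ whenever $n\delta_0\le c\kappa$. The factors may change completely between windows.

### C. Fundamental Limits

**Theorem 3 (Lower bounds).** Consider the Gaussian case with $\delta=0$ and $\kappa\le1/2$. In each setting below, no estimator meets the stated goal with probability at least $3/4$ on every instance.

(i) *Errors.* Let $p\ge r(d+1)$ and let $n$ be arbitrary. The goal is fewer than $rd(d+1)/4$ errors.

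(ii) *Samples.* Let $a\ge1$, $p\ge800ar$ and $n\le c_a\kappa^{-2}(r+\log p)$, where $c_a>0$ depends only on $a$. The goal is at most $ar$ errors.

(iii) *Exact recovery.* Let $\mu\in(0,1)$ and $1\le n\le\mu\sqrt{p-2}/20$. Restrict to i.i.d. Gaussian samples with precision $\Theta-\mathbf L$, whose spectrum lies in $[\mu/4,1]$. Here $\Theta\in\mathcal P(1,1/2)$, $\mathbf L\succeq0$ has rank at most one, and the coherence satisfies $\max_i\mathbf P(\mathbf L)_{ii}\le\mu$. The goal is no error.

The proof is in Appendix C.

Part (i) shows that the Gaussian error count in Theorem 2 has the right order. Part (ii) shows that, for bounded $d$, $\kappa\ge1/p$ and $p/r$ large, the number of samples needed to attain it is of order exactly
$$\kappa^{-2}(r+\log p).$$
Part (iii) shows that small constant coherence and bounded spectra do not eliminate the remaining errors at this sample size.

### D. Recovery by Convex Programming

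**Theorem 4.** Let Assumption 1 hold in the Gaussian case, with $\delta=0$ and $K^{-1}\mathbf I\preceq\Theta\preceq K\mathbf I$. Suppose
$$n\ge CK^{16}d^4\kappa^{-4}\,r\log(p/\eta).$$
With probability at least $1-\eta$, for all $\mathbf W$ simultaneously, every error of Algorithm 1 meets a set of at most $CK^8d^3\kappa^{-2}r$ nodes. The number of errors is at most $r\cdot\operatorname{poly}(K,d,1/\kappa)$ if one then deletes each returned pair with $|\beta^{(j)}_i|\le\kappa/(2K)$.

The proof is in Appendix D.

## VI. Discussion and Conclusion

A perturbation of rank $r$ can always conceal order $rd^2$ edges. Theorem 2 shows that, in the Gaussian case, it can conceal no more than that order, even when the sample is logarithmic in the dimension and the perturbation is chosen after seeing the data. Incoherence and eigenvalue conditions are thus unnecessary for the rest of the graph.

*Limitations and future directions.* The estimator of Theorem 2 is not efficient. The convex estimator needs spectral bounds on $\Theta$ and does not handle unknown radii. We do not claim that the dependence of (2) on $d$, or the extra error term in the elliptical case, is optimal. The constants are large, and no experiments are reported.

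## Appendix A: Proof of Theorem 1

Write $\mathcal G=\mathcal G(\Theta)$, $\mathcal G'=\mathcal G(\Theta')$ and $\mathbf Z'=\mathbf D\mathbf Z+\mathbf W$, where now $\operatorname{rank}\mathbf W\le2r$.

*Step 1 (normalization).* Replacing $(\mathbf Z',\Theta')$ by $(\mathbf Z'/\tau,\tau^2\Theta')$ preserves the residuals, the graph and regularity. We may therefore assume that $1$ is a median of the diagonal of $\mathbf D$. Put
$$A=\{t:D_{tt}\ge1\},\qquad\Omega=\mathbf 1_A\mathbf D^{-1},\qquad s_i=\sqrt{\Theta'_{ii}/\Theta_{ii}}.$$
Then $|A|\ge n/2$ and $0\preceq\Omega\preceq\mathbf I$. Both $\mathbf 1_A$ and $\Omega\mathbf D^{-1}$ belong to $\mathcal D$. The hypotheses and the normalization are symmetric under exchanging the two pairs and inverting $\mathbf D$.

*Step 2 (a nuclear-norm inequality).* Call pairs $(i_a,j_a)$ *separated* if the sets $\{i_a,j_a\}$ are disjoint and no edge of $\mathcal G\cup\mathcal G'$ joins two different sets. We allow $i_a=j_a$. Suppose there are $m$ separated pairs with
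$$\alpha_a:=\frac{\Theta'_{i_aj_a}}{\sqrt{\Theta'_{j_aj_a}\Theta_{i_ai_a}}},\qquad|\alpha_a|\ge\alpha>0 .$$
Split them into $q$ blocks of size $k$. For block $b$, let $\mathbf E_b$ have columns $\mathbf e_{i_a}$, let $\mathbf E'_b$ have columns $\mathbf e'_{j_a}$, and let $\Lambda_b=\operatorname{diag}(\alpha_a)$.

We claim that if $\mathbf N_b$ differs from $\mathbf E_b^\top\Omega\mathbf E'_b$ by a matrix of rank at most $2r$ for each $b$, then
$$\frac14\le\frac1{\alpha mn}\sum_b\|\mathbf N_b\|_*+2\gamma\Bigl(1+\frac1\alpha\Bigr).\tag{3}$$

The vector $\theta'_{j_a}/\alpha_a-\theta_{i_a}$ vanishes at $i_a$ and has at most $2d$ nonzero entries. By separation, it also vanishes at every other $i_{a'}$. Let $\mathbf B_b$ have these vectors as columns. Then
$$\mathbf H_b:=\Omega\mathbf E_b'\Lambda_b^{-1}=\mathbf 1_A\mathbf E_b+\mathbf 1_A\mathbf Z\mathbf B_b+\mathbf R_b,\qquad\operatorname{rank}\mathbf R_b\le2r .$$
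With $\mathbf P_b=\mathbf P(\mathbf 1_A\mathbf Z\mathbf B_b)$, this gives the identity
$$\mathbf E_b^\top\mathbf H_b=\mathbf E_b^\top\mathbf 1_A\mathbf E_b+(\mathbf P_b\mathbf E_b)^\top(\mathbf H_b-\mathbf 1_A\mathbf E_b)+(\mathbf E_b-\mathbf P_b\mathbf E_b)^\top\mathbf R_b .$$
Hence $\mathbf E_b^\top\mathbf 1_A\mathbf E_b$ differs by a matrix of rank at most $4r$ from
$$\mathbf N_b\Lambda_b^{-1}-(\mathbf P_b\mathbf E_b)^\top(\mathbf H_b-\mathbf 1_A\mathbf E_b).$$
By (F2) and (R2),
$$\frac{kn}4\le\frac{\|\mathbf N_b\|_*}\alpha+\|\mathbf P_b\mathbf E_b\|_F\,\|\mathbf H_b-\mathbf 1_A\mathbf E_b\|_F .$$
Property (R3) gives $\sum_b\|\mathbf P_b\mathbf E_b\|_F^2\le\gamma^2mn$. Property (R1) gives $\sum_b\|\mathbf H_b-\mathbf 1_A\mathbf E_b\|_F^2\le4(1+1/\alpha)^2mn$. Summing over $b$ and applying Cauchy–Schwarz proves (3).

*Step 3 (most scales agree).* Suppose there are $m$ separated pairs $(i_a,i_a)$ with $s_{i_a}\ge32$. Then $\alpha_a=s_{i_a}$, so we may take $\alpha=32$. For $\mathbf N_b=\mathbf E_b^\top\Omega\mathbf E'_b$, (R1) gives $\sum_b\|\mathbf N_b\|_*\le4mn$. The right side of (3) is then at most $1/8+3\gamma<1/4$, a contradiction.

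Since $\mathcal G\cup\mathcal G'$ has degree at most $2d$, at most $(2d+1)m$ nodes have $s_i\ge32$. By symmetry, the set
$$\mathcal B=\{i:s_i\ge32\text{ or }s_i\le1/32\}$$
has at most $2(2d+1)m$ elements.

*Step 4 (most edges agree).* Suppose there are $m$ separated edges $(i_a,j_a)$ of $\mathcal G'\setminus\mathcal G$ avoiding $\mathcal B$. Then $|\alpha_a|\ge\kappa s_{i_a}$, so we may take $\alpha=\kappa/32$.

Let $\mathbf B'_b$ have the columns $\theta_{i_a}$ of block $b$. Each has at most $d+1\le2d$ nonzero entries. It vanishes at $j_a$ because $\{i_a,j_a\}\notin\mathcal G$, and at every other $j_{a'}$ by separation. Put $\mathbf P'_b=\mathbf P(\Omega\mathbf D^{-1}\mathbf Z'\mathbf B'_b)$. Since
$$\Omega\mathbf E_b=\Omega\mathbf D^{-1}(\mathbf Z'-\mathbf W)\mathbf B'_b,$$
the matrix $(\mathbf I-\mathbf P_b')\Omega\mathbf E_b$ has rank at most $2r$. We may therefore take $\mathbf N_b=(\Omega\mathbf E_b)^\top\mathbf P'_b\mathbf E'_b$.

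Property (R1) for the first pair and (R3) for the second give $\sum_b\|\mathbf N_b\|_*\le2\gamma mn$. The right side of (3) is at most $128\gamma/\kappa+2\gamma\le130/600<1/4$, again a contradiction.

*Step 5 (counting).* A maximal separated family of edges of $\mathcal G'\setminus\mathcal G$ avoiding $\mathcal B$ has fewer than $m$ members. Its endpoints and their neighbors in $\mathcal G\cup\mathcal G'$ number at most $2(2d+1)m$. By maximality, they meet every such edge. The same holds for $\mathcal G\setminus\mathcal G'$. Together with $\mathcal B$, this gives at most $6(2d+1)m\le18dm$ nodes. ∎

## Appendix B: Proof of Theorem 2

It suffices to show that $(\mathbf Z,\Theta)$ is regular with probability at least $1-\eta$. On that event it is an explanation, and any other explanation satisfies $\operatorname{rank}(\mathbf Z'-\mathbf D'^{-1}\mathbf D\mathbf Z)\le2r$. Theorem 1 then applies, and each node meets at most $2d$ errors.

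Rescale the nodes so that $\Theta_{ii}=1$, and take $c\le0.05$. For any absolute constant $C'$, a large enough $C$ in (2) ensures
$$n\ge C'\kappa^{-2}\bigl(k+d\log(pn/\eta)\bigr),\qquad m\le n.\tag{4}$$
Write $\Sigma_t=\Theta_t^{-1}$, so that $e^{-\delta}\Sigma\preceq\Sigma_t\preceq e^\delta\Sigma$. If $I$ is independent in $\mathcal G(\Theta)$, then $\Theta_{II}=\mathbf I$. The rows of $\mathbf E_I$ are then independent centered Gaussian vectors with covariances between $e^{-\delta}\mathbf I$ and $e^\delta\mathbf I$.

*Step 1 (R1 and R2).* Property (R1) holds with probability at least $1-\eta/4$, by (F1) and a union bound.

For (R2), fix $I$ and $A$. Let $\phi(\mathbf E_I)$ be the Frobenius distance from $\mathbf 1_A\mathbf E_I$ to the matrices of rank at most $4r$. This function is 1-Lipschitz. Whitening each row couples $\mathbf E_I$ to a standard Gaussian matrix $\mathbf G$ with $\mathbb E\|\mathbf E_I-\mathbf G\|_F\le\delta\sqrt{kn}$. Since $\phi(\mathbf G)\ge\|\mathbf 1_A\mathbf G\|_F-2\sqrt r\|\mathbf G\|_{\rm op}$,
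$$\mathbb E\phi(\mathbf E_I)\ge\sqrt{kn/2}-1-4\sqrt{rn}-\delta\sqrt{kn}\ge0.6\sqrt{kn}.$$
By (F1), $\mathbb P(\phi(\mathbf E_I)<\frac12\sqrt{kn})\le e^{-kn/250}$. There are at most $2^np^k$ choices of $(A,I)$, and $k\ge10^4$. By (4), (R2) fails with probability at most $\eta/4$.

*Step 2 (conditioning).* For (R3), fix $I_1,\dots,I_q$ and the supports of the columns of the $\mathbf B_b$. There are at most $p^{3dm}$ choices. Write
$$\mathbf E_I=\mathbf M+\widetilde{\mathbf E},\qquad\mathbf M=\mathbb E[\mathbf E_I\mid\mathbf Z_{I^c}].$$
The matrix $\widetilde{\mathbf E}$ is centered Gaussian, independent of $\mathbf Z_{I^c}$, and has covariance $\preceq2\mathbf I$.

To bound $\mathbf M$, let $\mathbf w=\sum_{i\in I}a_i\theta_i$ with $\|a\|=1$, and let $\mathbf v$ vanish on $I$. Then $\mathbf w^\top\Sigma\mathbf w=1$ and $\mathbf w^\top\Sigma\mathbf v=0$. Consequently
$$|\mathbf w^\top\Sigma_t\mathbf v|\le(e^\delta-1)\sqrt{\mathbf v^\top\Sigma\mathbf v}\le2\delta\sqrt{\mathbf v^\top\Sigma_t\mathbf v}.$$
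So the rows of $\mathbf M$, which are independent and centered Gaussian, have covariance $\preceq4\delta^2\mathbf I$.

*Step 3 (a net independent of the condition number).* Condition on $\mathbf Z_{I^c}$. Let $\iota=1$ in the elliptical case and $\iota=0$ otherwise. The matrices $\mathbf Y_b=\Omega\mathbf Z\mathbf B_b$ are polynomials of degree at most two in $N\le2dm+\iota n$ real parameters.

Let $c_l$ be the $l$-th elementary symmetric function of the eigenvalues of $\mathbf Y_b\mathbf Y_b^\top$. The rank $\rho\le k$ of $\mathbf Y_b$ is the largest $l$ with $c_l>0$, and
$$\mathbf P(\mathbf Y_b)=\mathbf I-c_\rho^{-1}\sum_{l=0}^\rho(-1)^lc_{\rho-l}(\mathbf Y_b\mathbf Y_b^\top)^l .$$
Thus the ranks, and the position of every projector entry relative to the grid $n^{-2}\mathbb Z\cap[-1,1]$, are determined by the signs of at most $8mn^4$ polynomials of degree at most $4k$. By (F3), there are at most $n^{CN}$ sign vectors.

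Choose one tuple of projectors for each realized sign vector. Every tuple $(\mathbf P(\mathbf Y_b))_b$ is then within $1/n$ of a chosen tuple, blockwise in operator norm.

*Step 4 (R3).* A chosen tuple $(\mathbf P_b)_b$ projects $\widetilde{\mathbf E}$ onto a subspace of dimension at most $mk$. By (F1), each of the bounds
$$\Bigl(\sum_b\|\mathbf P_b\widetilde{\mathbf E}_{I_b}\|_F^2\Bigr)^{1/2}\le\sqrt2\,(\sqrt{mk}+\sqrt{2u}),\qquad\|\mathbf M\|_F\le2\delta(\sqrt{mn}+\sqrt{2u})$$
fails with probability at most $e^{-u}$. Take
$$u=C_2\bigl(dm\log(pn)+\iota n\log n\bigr)+\log(8/\eta),$$
with $C_2$ a large absolute constant. Both bounds then hold for all choices and all chosen tuples, with probability at least $1-\eta/4$.

Under (R1), passing to an arbitrary tuple adds at most $\|\mathbf E_I\|_F/n\le2$. Therefore
$$\frac1{mn}\sum_b\|\mathbf P(\mathbf Y_b)\mathbf E_{I_b}\|_F^2\le C_3\Bigl(\frac{k+d\log(pn/\eta)}n+\delta^2+\frac{\iota\log n}m\Bigr),$$
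where $C_3$ is absolute and does not depend on $C_1$. Choose $C_1$ large, $c$ small and then $C'$ large. The right side is then at most $\gamma^2$. ∎

## Appendix C: Proof of Theorem 3

We use the following observation. If two instances have disjoint success events and their data laws are at total variation distance less than $1/2$, then one of them has success probability below $3/4$.

**(i)** Take disjoint sets of $d+1$ nodes, with indicator vectors $\mathbf u_1,\dots,\mathbf u_r$. Let $\Theta^{(0)}=\mathbf I$ and $\Theta^{(1)}=\mathbf I+\sum_b\mathbf u_b\mathbf u_b^\top$. Both belong to $\mathcal P(d,1/2)$, and their graphs differ in $rd(d+1)/2$ edges. By Proposition 1, clean data from $\Theta^{(1)}$ are also admissible data from $\Theta^{(0)}$.

**(ii)** In this part, let $m=\lfloor2ar\rfloor+1\le3ar$. All instances have degree at most one. We prove the two terms of the bound separately.

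*Step 1 (reduction to a coupling).* If $n\le r$, the adversary can take $\mathbf W=-\mathbf Z$. Otherwise, increase $n$ to $\max\{n,m\}\le3an$, which can only help the estimator.

Let $\Theta^{(1)}$ contain $m$ diagonal blocks $\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$, and let $\Theta^{(0)}$ equal $(1-\kappa)\mathbf I$ on the same nodes. Both equal the identity elsewhere. Their graphs differ in $m>2ar$ edges.

Pass to normalized sums and differences within each block. Only the $m$ sum coordinates differ in law between the two models. Their standard deviations have ratio
$$\omega=\sqrt{(1-\kappa)/(1+\kappa)}\ge1-\kappa .$$
It suffices to couple standard Gaussian $n\times m$ matrices $\mathbf G,\mathbf G'$ so that $\operatorname{rank}(\mathbf G-\omega\mathbf G')\le r$ with probability at least $0.9$. The adversary then converts data from $\Theta^{(0)}$ into data from $\Theta^{(1)}$ whenever the rank permits.

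*Step 2 (the coupling).* Draw $\sigma_1>\dots>\sigma_m$ from the density in (F5). Suppose that
$$\sigma_{l+r}\le\omega\sigma_l\qquad\text{for all }l\le m-r.\tag{5}$$
Within each residue class of indices modulo $r$, the sequences $\sigma_l^2$ and $\omega^2\sigma_l^2$ interlace. Let $\mathbf F'$ be the diagonal matrix of the $\omega\sigma_l$ in one class. By (F4), some $\mathbf F'^2+\mathbf v\mathbf v^\top$ has the corresponding $\sigma_l^2$ as eigenvalues. Put
$$\mathbf u=\mathbf F'^{-1}\mathbf v,\qquad\mathbf F=(\mathbf I+\mathbf u\mathbf u^\top)^{1/2}\mathbf F'.$$
Then $\mathbf F$ has singular values $\sigma_l$, and $\operatorname{rank}(\mathbf F-\mathbf F')\le1$.

Direct sums over the classes give two $m\times m$ matrices with singular values $\sigma$ and $\omega\sigma$ whose difference has rank at most $r$. If (5) fails, use $\operatorname{diag}(\sigma)$ and $\omega\operatorname{diag}(\sigma)$ instead. Pad both matrices with zero rows, and multiply both on the left and right by the same independent Haar orthogonal matrices. By orthogonal invariance, the results are distributed as $\mathbf G$ and $\omega\mathbf G'$.

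*Step 3 (singular values do not cluster).* Let
$$T=\sum_{i<j}\frac{j-i}{\sigma_i-\sigma_j}.$$
Integrate the derivative of the density in (F5) along the constant vector $(m-i)_{i=1}^m$ over the ordered chamber. The integral is zero, because the density vanishes on the walls $\sigma_i=\sigma_{i+1}$ and the vector is tangent to the wall $\sigma_m=0$. Dropping the nonnegative terms that contain $1/(\sigma_i+\sigma_j)$ gives
$$\mathbb ET\le\sum_i(m-i)\,\mathbb E\Bigl[\sigma_i-\frac{n-m}{\sigma_i}\Bigr]\le2\sum_i(m-i)\bigl(\mathbb E\sigma_1-\sqrt{n-m}\bigr)\le2m^{5/2}.$$
The middle step uses $\sigma+b^2/\sigma\ge2b$, and the last uses (F1).

If (5) fails and $\sigma_1\le6\sqrt n$, then $r+1$ consecutive singular values lie in an interval of length $6\kappa\sqrt n$. This forces $T\ge r^3/(36\kappa\sqrt n)$. By (F1) and Markov's inequality, (5) fails with probability at most
$$e^{-8}+72(3a)^{5/2}\kappa\sqrt{n/r}.$$
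Success therefore requires $n\ge c'_a\,r/\kappa^2$ for some $c'_a>0$.

*Step 4 (the logarithmic term).* This is the standard Fano argument, as in [7]. Form $m$ groups of $g=\lfloor p/m\rfloor\ge257$ nodes, all with unit variance. Independently in each group, give correlation $\kappa$ to the first node and a uniformly chosen other node. Take $\mathbf W=0$.

The divergence of one sample of a group from the standard Gaussian is $-\frac12\log(1-\kappa^2)\le\kappa^2$. If $n\kappa^2\le\frac18\log(g-1)$, Fano's inequality shows that each group is recovered with probability at most $1/4$. Success requires recovering more than half the groups, which has probability at most $1/2$ by Markov's inequality.

Since $\log p\le2\log(g-1)+3ar$, Steps 3 and 4 together prove (ii).

**(iii)** Let $\mathbf Z$ and $\mathbf h\in\mathbb R^n$ be independent and standard Gaussian, and put $\mathbf X=\mathbf Z+\mathbf h\mathbf a^\top$. Consider two choices of $\mathbf a$.

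- Take $\mathbf a=(1,1,0,\dots,0)$. This is a model with $\mathbf L=0$ and one edge, of strength $1/2$.
- Take $a_1=a_2=1$ and $a_j=\pm(\mu(p-2))^{-1/2}$ for $j>2$, with independent uniform signs. Each realization is a model with $\Theta=\mathbf I$ and $\mathbf L=\mathbf a\mathbf a^\top/(1+\|\mathbf a\|^2)$.

In the second case $\|\mathbf a\|^2=2+1/\mu$ and $\max_j|a_j|=1$. Thus both choices satisfy the coherence and spectral requirements.

Condition on $\mathbf h$. The two laws differ only in the last $p-2$ columns, which are independent. Each of these is either standard Gaussian or an equal mixture of $\mathcal N(\pm\nu,\mathbf I)$, where $\|\nu\|^2=\|\mathbf h\|^2/(\mu(p-2))$. On the event $\|\mathbf h\|^2\le10n$, which has probability at least $0.9$,
$$1+\chi^2=\cosh(\|\nu\|^2)^{p-2}\le\exp\Bigl(\frac{50n^2}{\mu^2(p-2)}\Bigr)\le e^{1/8}.$$
The total variation distance is at most $0.1+\frac12\sqrt{e^{1/8}-1}<0.3$, while the graphs differ. ∎

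## Appendix D: Proof of Theorem 4

Put $\vartheta=\lambda/(8M\sqrt K)$ and $s=\lfloor18Kr/\vartheta^2\rfloor+1$, so that $s\le CK^8d^2\kappa^{-2}r$. Let $\Xi=\mathbf Z\Theta$, with columns $\xi_i$. Bernstein's inequality, (F1) and union bounds give, with probability at least $1-\eta$,
$$\|\tfrac1n\mathbf Z^\top\mathbf Z-\Sigma\|_{\max}\le\epsilon,\qquad\|\tfrac1n\mathbf Z^\top\Xi-\mathbf I\|_{\max}\le\epsilon,\qquad\max_{|J|\le s}\|\Xi_J\|_{\rm op}\le2\sqrt{Kn}.$$
The sample size ensures $s\epsilon\le K\sqrt r$, which also gives $\epsilon\le\lambda/2\le K$.

*Step 1 (denoising).* The semidefinite program is feasible: take $\mathbf P=\mathbf P(\mathbf W)$ and $\Gamma=\frac1n\mathbf Z^\top\mathbf Z-\Sigma$. For any feasible $\mathbf P$, set $\mathbf Q=(\mathbf I-\mathbf P)^{1/2}$, $\mathbf Y=\mathbf Q\mathbf X$ and
$$\Delta=\mathbf Y-\mathbf Z=\mathbf Q\mathbf W-(\mathbf I-\mathbf Q)\mathbf Z .$$
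For $|J|\le s$ and any orthogonal projector $\Pi$ of rank at most $r$,
$$\|\mathbf Y_J\Pi\|_F^2\le n(Kr+s\epsilon\sqrt r)\le2Krn .$$
The same bound holds for $\mathbf Z_J\Pi$.

Taking $\Pi$ to project onto the row space of $\mathbf W_J$ gives
$$\|\mathbf Q\mathbf W_J\|_F=\|(\mathbf Y_J-\mathbf Q\mathbf Z_J)\Pi\|_F\le2\sqrt{2Krn}.$$
Also $(\mathbf I-\mathbf Q)^2\preceq\mathbf P$. Hence $\|(\mathbf I-\mathbf Q)\mathbf Z_J\|_F^2$ is at most the sum of the $r$ largest eigenvalues of $\mathbf Z_J^\top\mathbf Z_J$, which is at most $2Krn$. Therefore
$$\|\Delta_J\|_F^2\le18Krn\qquad\text{whenever }|J|\le s.\tag{6}$$

*Step 2 (exceptional nodes).* By (6), the set $\mathcal B_1=\{j:\|\Delta_j\|>\vartheta\sqrt n\}$ has fewer than $s$ elements. Let $\mathcal B_2$ consist of the nodes $i$ such that $|\langle\Delta_j,\xi_i\rangle|>2\sqrt K\vartheta n$ for some $j\in\mathcal B_1$. For $|J|\le s$ we have $\|\Delta_{\mathcal B_1}^\top\Xi_J\|_F^2\le72K^2rn^2$, so $|\mathcal B_2|<s$.

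Call a node *good* if it is outside $\mathcal B_1\cup\mathcal B_2$ and has no neighbor in $\mathcal B_1$. At most $(d+2)s$ nodes are not good.

*Step 3 (recovery).* We have $\|\Theta_{\cdot i}\|_1\le M$ and $\|\mathbf Y_j\|^2\le2Kn$. For good $i$ and every $j$,
$$|(\mathbf S\Theta-\mathbf I)_{ji}|\le\frac{|\langle\mathbf Y_j,\Delta\Theta_{\cdot i}\rangle|}n+\frac{|\langle\Delta_j,\xi_i\rangle|}n+\epsilon\le\sqrt{2K}M\vartheta+2\sqrt K\vartheta+\epsilon\le\lambda .$$
Thus $\Theta_{\cdot i}$ is feasible for the $i$-th linear program, and $\|\beta^{(i)}\|_1\le M$. If $j$ is also good, the argument of [4] gives
$$|\beta_j^{(i)}-\Theta_{ij}|=\bigl|(\mathbf I_{\cdot j}-\mathbf S\Theta_{\cdot j})^\top\beta^{(i)}+\Theta_{\cdot j}^\top(\mathbf S\beta^{(i)}-\mathbf I_{\cdot i})\bigr|\le2\lambda M=\frac{2\kappa}{5K}.$$
Every edge has $|\Theta_{ij}|\ge\kappa/K$. Hence all pairs of good nodes are classified correctly, before and after the deletion step.

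*Step 4 (counting errors).* Fix a node $j$ that is not good. We bound the number of good nodes $i$ with $|\beta_j^{(i)}|>\kappa/(2K)$ and $|\beta_i^{(j)}|>\kappa/(2K)$. This count is controlled only if $\beta^{(j)}$ has bounded norm. We therefore adopt the convention, in step 2 of Algorithm 1, that a program whose optimal value exceeds $M$ is treated as infeasible. By Step 3, this convention does not affect any good node.

With this convention, every $\beta^{(j)}$ has at most $2KM/\kappa$ entries above the threshold. After deletion, the returned graph has degree at most $2KM/\kappa$. The number of errors is at most $(d+2)s\,(d+2KM/\kappa)$. ∎
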